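# Freezing Byzantine-Resilient Aggregation in Distributed Learning: A Tight Threshold via a One-Sided Waist Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LICM-SGD method of Yang, Zhang, Fang and Liu screens stochastic gradients with a tolerance proportional to the change between two consecutive medians. We ask how many Byzantine workers it takes to stop the aggregate from changing, and whether some rule other than the median makes this hard. With $n$ i.i.d. benign workers, we prove that $O(\sqrt{nd\log(d/\delta)})$ attackers can force *any* continuous, permutation-invariant rule with $d$ output coordinates to return *exactly* a value fixed in advance, with probability $1-\delta$. The gradient distribution is arbitrary, and the attackers neither alter nor remove a benign gradient. We also give a simplex-clipped median that requires this many attackers. The threshold is therefore tight in $n$, $d$ and $\delta$ up to an absolute constant, and every coordinate-wise rule misses it by a factor of order at least $\sqrt d$. The main tool is a waist inequality in which points can only be added to a random sample.

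## I. Introduction

In distributed stochastic gradient descent (SGD), a parameter server combines the gradients reported by $m$ workers. When $q$ of the workers are Byzantine, the server replaces the average by a robust rule [2]–[4]. Many such rules need a quantity that the server does not know, such as $q$ or the noise level. Yang, Zhang, Fang and Liu [1] proposed to read the scale off the aggregate itself. Their LICM-SGD method accepts a gradient if, in every coordinate, its distance from the previous median is at most $\gamma$ times the distance that the median has just moved.

This design needs more than robustness. Robustness says that attackers cannot move the aggregate much. The screen also needs that they cannot hold it still. The median fails this second requirement: if $O(\sqrt m)$ attackers all report the population median of one coordinate, the sample median usually equals that value, and the tolerance drops to zero.

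That attack uses the structure of the median, so one might hope to repair the screen with another rule. A continuous rule can depend on its inputs in a very irregular way, and each of its output values can have probability zero without attack. Moreover, the attackers can only add vectors to the benign ones. Our question is the following.

> *How many Byzantine workers suffice to freeze every continuous rule that treats the workers symmetrically?*

We determine this number up to an absolute constant. Let $n=m-q$, let $d$ be the number of output coordinates to be frozen, let $\delta$ be the allowed failure probability, and put $\ell=\log(2d/\delta)$. For $n$ at least a constant multiple of $d\ell$, our results are as follows.

- Every such rule can be frozen by $O(\sqrt{nd\ell})$ attackers, under every gradient distribution (Theorem 1). The bound does not depend on the input dimension or on any modulus of continuity.
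- A translation-equivariant rule that stays within a fixed distance of the coordinate-wise median needs $\Omega(\sqrt{nd\ell})$ attackers (Theorem 2). In contrast, $\sqrt{2n\ell}$ attackers freeze every continuous symmetric coordinate-wise rule (Proposition 3).
- No continuous symmetric replacement for the median repairs the LICM screen. While the gradient distribution drifts little, $O(\sqrt{n\log(T/\delta)})$ attackers can exclude all benign workers for $T$ iterations, for every $\gamma$ and every model dimension (Corollary 4).

Section II discusses earlier work and Section III sets up the problem. Section IV presents the new rule and the theoretical results. Section V gives a numerical illustration and Section VI concludes. All proofs are in Section VII.

## II. Related Work

The closest earlier results fall into two categories.

The first uses concentration of measure to control a function of independent inputs. Bar-Joseph and Ben-Or [9] showed that in a one-round game with $k$ outcomes, hiding $O(k\sqrt{n\log n})$ inputs forces some particular outcome. Goldwasser, Kalai and Park [10] showed that $\tilde O(\sqrt n)$ adaptive corruptions bias any symmetric one-round coin flip, and Haitner and Karidi-Heller [11] treated general protocols. Mahloujifar, Diochnos and Mahmoody [12] used concentration to obtain poisoning attacks. In these works the adversary chooses which inputs to override, and its target is one of finitely many outcomes or an event of non-negligible probability. Our adversary only inserts points, and it must solve $d$ real equations exactly. For $d=1$, concentration and the intermediate value theorem suffice, and Proposition 3 is a short adaptation of that known method. The argument has no direct extension to $d\ge2$.

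The second category consists of waist inequalities. Gromov [13] proved that every continuous map from Gaussian space to $\mathbb R^d$ has a fiber within Euclidean distance $O(\sqrt d+\sqrt{\log(1/\delta)})$ of all but a $\delta$ fraction of the space. Expositions and extensions appear in [14], [15]. Reaching that fiber may change every input, which Byzantine workers cannot do. The insertion problem also has a different answer, since $d$ and $\log(1/\delta)$ multiply.

Our proof borrows three ideas. Lemma 1 is Gromov's Borsuk–Ulam argument for binary trees. The decomposition of a Gaussian into low-rank Gaussians in Lemma 2 is in the spirit of stochastic localization [16], particularly Klartag's use of it in [17]. The reduction to $d+1$ atoms in the same lemma is a Carathéodory-type statement of the kind proved by Simon, Spież and Toruńczyk [18]. To our knowledge, the one-sided waist inequality (Lemma 3) and the resulting tight threshold are new.

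Other work on Byzantine learning addresses different questions. The attacks in [6], [7] bias particular rules, and [8] studies attacks near saddle points. Karimireddy, He and Jaggi [4] proved an error lower bound for all permutation-invariant methods, which concerns their bias rather than their fluctuation. Their centered clipping is the model for Algorithm 1 below. An earlier Lipschitz filter, for asynchronous SGD, appears in [5].

## III. System Model and Problem Statement

**Notation:** We write $[v]_j$ for the $j$-th entry of $v$, $\|\cdot\|$ for the Euclidean norm, and $[N]=\{1,\dots,N\}$. The unit sphere of $\mathbb R^{d+1}$ is $\mathbb S^d$, the standard normal distribution function is $\Phi$, and $\mathcal P(\mathcal A)$ is the simplex of probability vectors on a finite set $\mathcal A$. Logarithms are natural, and $\ell=\log(2d/\delta)$ throughout.

There are $m=n+q$ workers. The $n$ benign workers send $g=(g_1,\dots,g_n)\in(\mathbb R^p)^n$. As in [1], the $q$ Byzantine workers know the whole system. They see $g$ and then send any $b\in(\mathbb R^p)^q$. The server evaluates a rule $G:(\mathbb R^p)^m\to\mathbb R^d$. The case $d=p$ describes an entire aggregate, while $d<p$ describes selected coordinates or other features of it.

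In iteration $k$, LICM-SGD computes the coordinate-wise median $u_k$ of the reports. It then averages the reports $x$ that satisfy

$$\big|[x]_j-[u_{k-1}]_j\big|\le\gamma\,\big|[u_k]_j-[u_{k-1}]_j\big|\qquad\text{for all } j. \tag{1}$$

We use no result of [1] beyond this definition, and we make three assumptions.

**Assumption 1 (Benign Gradients).** The vectors $g_1,\dots,g_n$ are i.i.d. with an arbitrary Borel law $\mu$.

**Assumption 2 (Anonymity).** The rule $G$ is invariant under permutations of its $m$ arguments.

**Assumption 3 (Continuity).** The rule $G$ is continuous.

**Definition 1 (Freezing).** The rule $G$ is *$\delta$-freezable* under $\mu$ if there is a deterministic $z\in\mathbb R^d$ such that
$$\Pr\big\{\text{there is } b \text{ with } G(g,b)=z\big\}\ge1-\delta .$$

For continuous $G$ this event is $\sigma$-compact. A solution $b$ can be chosen measurably, for example as the lexicographically first solution in the smallest ball of integer radius that contains one.

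The mean, the coordinate-wise median, the trimmed mean and clipped means all satisfy Assumptions 2 and 3. Neither assumption can be dropped. Without anonymity, the server could output $g_1$. Without continuity, it could cut $[0,1]$ into $m+1$ equal cells and output the index of the first empty one. For uniform $\mu$ and $q\le n$, a given cell is free of benign points with probability at most $e^{-1/3}$, so no value can be forced with higher probability.

## IV. A Tight Threshold for Freezing an Aggregation Rule

Section IV-A introduces the rule that attains the threshold. Section IV-B states the results and explains how they fit together.

### A. The Simplex-Clipped Median

Let $\Delta=\{y\in\mathbb R^d:y\ge0,\ \sum_j[y]_j\le1\}$, and let $\Pi$ be the Euclidean projection onto $\Delta$.

---

**Algorithm 1: The simplex-clipped median $G^\Delta$.**

1. Receive $x_1,\dots,x_m\in\mathbb R^d$.
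2. Compute their coordinate-wise median $u$, averaging the two middle values when $m$ is even.
3. Return $u+\frac1m\sum_{i=1}^m\Pi(x_i-u)$.

---

**Remark 1.** The rule $G^\Delta$ is continuous, anonymous and translation-equivariant. It always lies within distance $1$ of the median, so it has the same breakdown point. Against a coordinate-wise rule, one attacker acts at full strength on all coordinates at once. Under simplex clipping, each attacker has one unit of mass to divide among the $d$ coordinates, and it cannot contribute a negative amount.

### B. Main Theoretical Results

The attack is built by revealing the benign sample gradually, in such a way that the final output never depends on what was revealed. Topology supplies the directions in which to reveal.

**Lemma 1 (Borsuk–Ulam on a Tree, after Gromov).** *Let $H:(\mathbb S^d)^h\to\mathbb R^d$ be continuous. There is a finitely valued random sequence $\theta_1,\dots,\theta_h\in\mathbb S^d$ such that $H(\theta_1,\dots,\theta_h)$ is constant and each $\theta_t$, given its predecessors, is uniform on a pair of antipodal points.*

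We use this to reveal a sequence of Gaussian vectors, leaving at most $d$ directions of each one hidden. Let $\mathcal R$ be the set of symmetric $N\times N$ matrices $R$ with $0\preceq R\preceq\mathrm{Id}$, and let $\mathcal W=(\mathbb R^N\times\mathcal R)^T$.

**Lemma 2 (Splitting).** *Let $N\ge d+1$, and let $\mathcal A$ be a finite set with at least $d+2$ elements. Let $\pi:\mathcal W\to\mathcal P(\mathcal A)$ be continuous, and let $H:\mathcal W\times\mathcal P(\mathcal A)\to\mathbb R^d$ be bounded and continuous. There are random elements $W=(M_t,R_t)_{t\le T}\in\mathcal W$ and $\Lambda\in\mathcal P(\mathcal A)$ with the following properties.*

*(a) $H(W,\Lambda)$ is almost surely constant.*

*(b) Almost surely $\operatorname{tr}R_t\le d$ for all $t$. If $Z_1,\dots,Z_T$ are independent standard Gaussian vectors, independent of $W$, then $\xi_t=M_t+R_t^{1/2}Z_t$ is standard Gaussian and independent of $(M_s,R_s,Z_s)_{s<t}$.*

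*(c) $\mathbb E[\Lambda\mid W]=\pi(W)$, and almost surely $\Lambda$ has at most $d+1$ atoms.*

The next lemma is the core of the paper. It says that a sparse random set can be moved into one fixed fiber of a continuous map by raising a few coordinates and lowering none.

**Lemma 3 (One-Sided Waist Inequality).** *Let $\nu,J$ be positive integers and $N=2^J\nu$. Let $r\ge2$, and suppose that $a:=r\sqrt{\nu d}\le\nu$. Let $S$ contain each element of $[N]$ independently with probability $2^{-J}$. For every continuous $f:[0,1]^N\to\mathbb R^d$ there is a point $z$ in the image of $f$ such that, with probability at least $1-164\,d\,e^{-r^2/2}$, some $y\in[0,1]^N$ satisfies*
$$f(y)=z,\qquad y_e=1\ \text{ for all } e\in S,\qquad|\operatorname{supp}y|\le\nu+129a .$$

The excess $129a$ does not depend on $N$. We can therefore approximate any $\mu$ by $N$ points and let $N\to\infty$, which gives the main result.

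**Theorem 1 (Every Rule Can Be Frozen).** *Under Assumptions 1–3, let $0<\delta\le1/4$ and*
$$2000\sqrt{nd\ell}\le q\le n .$$
*Then $G$ is $\delta$-freezable under $\mu$.*

The logarithm, including its dependence on $d$, is necessary.

**Theorem 2 (Tightness).** *Let $0<\delta\le1/4$, $n\ge10^4d\ell$ and $q\le\frac1{100}\sqrt{nd\ell}$.*

*(i) The rule $G^\Delta$ is not $\delta$-freezable under the law with mass $3/4$ at $0$ and mass $1/(4d)$ at each standard basis vector.*

*(ii) For every atomless $\mu$, some continuous anonymous rule with values in $\mathbb R^d$ is not $\delta$-freezable under $\mu$.*

Thus, once $n\ge4\cdot10^6d\ell$, the least number of attackers that freezes all continuous anonymous rules is
$$\Theta\Big(\sqrt{nd\log(d/\delta)}\Big).$$
This holds for each atomless gradient distribution, including the Gaussian. For a single output coordinate the constant is much better.

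**Proposition 3 (Scalar and Coordinate-wise Rules).** *Under Assumptions 1–3, a rule with $d=1$ is $2e^{-q^2/(2n)}$-freezable. Suppose instead that $p=d$ and that each output coordinate depends only on the same coordinate of the inputs. Then $G$ is $\delta$-freezable whenever $q\ge\sqrt{2n\ell}$.*

Finally, we return to the training process. Suppose that in iteration $k$, given the past, the benign gradients are i.i.d. with a law $\mu_k$ that may depend on the past.

**Corollary 4 (Consequences for Training).** *Let $G$ be continuous and anonymous, let $0<\delta\le1/4$, and let $6000\sqrt{nd\ell}\le q\le n$.*

*(i) Suppose that $p=d$, that $G$ is translation-equivariant, and that benign gradients equal the true gradient $\nabla F(w_k)$ plus noise with a fixed law. There are an attack and a fixed $z$ such that, with probability at least $1-T\delta$, the first $T$ steps of SGD with rule $G$ follow the deterministic recursion $w_{k+1}=w_k-\eta_k(\nabla F(w_k)+z)$.*

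*(ii) Suppose that $\mu_k\le(1+\frac q{8n})\bar\mu$ for all $k<T$, where $\bar\mu$ is a fixed probability measure. There is an attack under which $G$ returns the same fixed value in all $T$ iterations, with probability at least $1-2T\delta$.*

*(iii) Under the hypothesis of (ii), let $u_k$ in (1) be computed by any continuous anonymous rule, and suppose that the $j$-th marginal of every $\mu_k$ is atomless. Then the condition on $q$ is needed only with $d=1$, and with probability at least $1-2T\delta$ no benign gradient passes (1) in iterations $1,\dots,T-1$.*

If $u_k$ is computed coordinate-wise, as in [1], then (iii) needs the domination hypothesis only for the $j$-th marginals.

## V. Numerical Results

The constant in Theorem 1 is large, but Proposition 3 is informative at the sizes used in [1], where $m=40$. Consider one coordinate with an atomless law. If all attackers report its population median, they fail to freeze the sample median with probability exactly $2\Pr\{\mathrm{Bin}(n,1/2)\ge20\}$. The table evaluates this formula and the bound of Proposition 3. No simulation is involved.

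| $q$ | $n$ | Failure probability for the median | Upper bound for every continuous anonymous scalar rule |
|---|---|---|---|
| 8 | 32 | 0.215 | 0.736 |
| 12 | 28 | 0.0357 | 0.153 |
| 18 | 22 | $1.2\times10^{-4}$ | $1.3\times10^{-3}$ |

With 18 attackers and an unchanged gradient distribution, the screen (1) can thus be made to reject all benign workers in a given iteration with probability above $0.997$. This holds for every $\gamma$ and every continuous anonymous choice of $u_k$.

## VI. Conclusion

We have shown that $\Theta(\sqrt{nd\log(d/\delta)})$ Byzantine workers are necessary and sufficient to freeze every continuous anonymous rule with $d$ outputs. For fixed $d$ and $\delta$, this is a vanishing fraction of the workers. The movement of such an aggregate between iterations is therefore not a safe estimate of the benign noise. For large models, the theorem applies to any $d$ selected features with $d\ell$ at most a small multiple of $n$, rather than to the whole gradient.

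Three questions remain open. We do not know the best constant in Theorem 1. Its proof shows that an attack exists but gives no efficient algorithm for finding it. We also do not know whether the same bound holds for $d\ge2$ when the benign workers have different distributions.

## VII. Supplementary Material

### A. Results Used Without Proof

Besides the standard Chernoff and Hoeffding bounds, we use the following.

**(F1)** [14, Theorem 2.1]. Let a finite group act freely and smoothly on a compact connected manifold $X$ without boundary, and by linear isometries on $\mathbb R^{\dim X}$. Suppose some smooth equivariant map $X\to\mathbb R^{\dim X}$ has $0$ as a regular value and a single orbit as its zero set. Then every continuous equivariant map $X\to\mathbb R^{\dim X}$ has a zero.

**(F2)** [19]. The Euclidean $r$-neighborhood of a set of standard Gaussian measure $P$ has measure at least $\Phi(\Phi^{-1}(P)+r)$.

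**(F3)** [20]. Multinomial counts satisfy $\Pr\{N_j\le c_j\text{ for all }j\}\le\prod_j\Pr\{N_j\le c_j\}$.

**(F4)** [21]. If $0<\rho\le1/4$ and $k$ is an integer with $n\rho\le k\le n$, then
$$\Pr\{\mathrm{Bin}(n,\rho)\ge k\}\ge\Phi\Big(-\frac{k-n\rho}{\sqrt{n\rho(1-\rho)}}\Big).$$

**(F5)** If two sets in a product of $n$ probability spaces are at Hamming distance at least $t$, then one of them has measure at most $e^{-t^2/(2n)}$. This is the bounded differences inequality [22], applied to the distance from the first set.

### B. Proofs of the Main Results

***Proof of Lemma 1.*** Take the complete binary tree of depth $h$. Let $X$ be the set of labelings of its non-root nodes by points of $\mathbb S^d$ in which siblings have opposite labels. Then $X\cong(\mathbb S^d)^{2^h-1}$. Let $V$ be the vector space of such labelings by points of $\mathbb R^d$, so that $\dim V=\dim X$.

The automorphism group $\Gamma$ of the rooted tree has order $2^{2^h-1}$ and acts on $X$ and $V$ by permuting labels. The action on $X$ is free, because a nontrivial automorphism exchanges some pair of siblings. Deleting the last coordinate of each label gives a smooth equivariant map $X\to V$. It has exactly $|\Gamma|$ zeros, all regular, and so they form one orbit.

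For $x\in X$, assign to each leaf the value of $H$ at the labels on its path from the root. Label each non-root node by the sum of the leaf values in its subtree minus the corresponding sum for its sibling. This defines a continuous equivariant map $X\to V$, which has a zero by (F1). At a zero, induction upward from the leaves shows that all leaf values agree. Let $\theta_1,\dots,\theta_h$ be the labels on the path to a uniformly random leaf. $\square$

***Proof of Lemma 2.*** Fix an integer $k\ge1$. We describe a finite procedure in which each step takes one parameter $\theta\in\mathbb S^d$. It consists of $T$ Gaussian blocks followed by a final block.

*Gaussian block $t$.* Start from $(M,R)=(0,\mathrm{Id})$, and cycle $k^3$ times through all subsets $I\subset[N]$ of size $d+1$. In a step with subset $I$, regard $\theta$ as a unit vector supported on $I$, and set
$$v=k^{-1}R^{1/2}\theta,\qquad M\leftarrow M+v,\qquad R\leftarrow R-vv^\top .$$
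The matrix $R$ decreases and stays in $\mathcal R$. Let $(M_t,R_t)$ be the final pair. Taking traces gives $\sum\|v\|^2\le N$ over the block. Each of the $k^3$ steps with subset $I$ has $\|v\|^2\ge k^{-2}\lambda_{\min}((R_t)_{I,I})$. Hence
$$\lambda_{\min}\big((R_t)_{I,I}\big)\le N/k\qquad\text{whenever }|I|=d+1. \tag{2}$$

*Final block.* Start from $\Lambda=\pi(W)$, and cycle $k$ times through all subsets $I\subset\mathcal A$ of size $d+2$. Through a fixed linear isometry, regard $\theta$ as a unit vector supported on $I$ whose entries sum to zero. Set
$$\Lambda\leftarrow\Lambda+\big(\min_I\Lambda\big)\theta .$$
This keeps $\Lambda$ in $\mathcal P(\mathcal A)$.

The final pair $(W,\Lambda)$ is a continuous function of all the parameters. Choose them by Lemma 1, so that $H(W,\Lambda)$ equals a constant $z_k$. Within their blocks, $M$ and $\Lambda$ are then martingales. In particular,
$$\mathbb E\|M_t\|^2\le N,\qquad\mathbb E[\Lambda\mid W]=\pi(W). \tag{3}$$

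The expected squared increments of $\Lambda$ sum to at most $1$. A step with subset $I$ has length $\min_I\Lambda$, and this quantity is a supermartingale by concavity. Each $I$ is used $k$ times, so the final $\Lambda$ satisfies
$$k\big(\mathbb E\min_I\Lambda\big)^2\le1\qquad\text{whenever }|I|=d+2. \tag{4}$$

Next, fix $u\in\mathbb R^N$ with $\|u\|\le k$. Within a Gaussian block, consider $\exp(i\langle u,M\rangle-u^\top Ru/2)$, which has modulus at most $1$. In conditional expectation, one step multiplies it by $e^{s^2/2}\cos s$, where $s=|\langle u,v\rangle|\le1$ is determined by the past. We have $|e^{s^2/2}\cos s-1|\le s^4$ and $\sum s^4\le N\|u\|^4/k^2$. Telescoping gives
$$\Big|\mathbb E\big[e^{i\langle u,M_t\rangle-u^\top R_tu/2}\,\big|\,(M_s,R_s)_{s<t}\big]-e^{-\|u\|^2/2}\Big|\le N\|u\|^4/k^2. \tag{5}$$

Now let $k\to\infty$. The laws of $(W,\Lambda)$ are tight by (3), and the $z_k$ are bounded. Pass to a subsequence along which both converge. The limit satisfies (a) by continuity of $H$. By (4), the limiting $\Lambda$ has at most $d+1$ atoms. Testing the identity in (3) against bounded continuous functions of $W$ completes (c).

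By (2), all principal minors of order $d+1$ of the limiting $R_t$ vanish. Since $0\preceq R_t\preceq\mathrm{Id}$, its rank and its trace are at most $d$. Testing (5) against bounded continuous functions of $(M_s,R_s)_{s<t}$ shows that, in the limit, the conditional expectation in (5) equals $e^{-\|u\|^2/2}$. That expectation is also the conditional characteristic function of $\xi_t$ given $(M_s,R_s,Z_s)_{s<t}$. This proves (b). $\square$

***Proof of Lemma 3.*** We call the elements of $[N]$ *sites*. We generate $S$ by $J$ rounds of halving, driven by the Gaussian vectors of Lemma 2. The vector $y$ will cover the sites that remain plausible given $W$. The $d+1$ atoms of $\Lambda$ will cover the few other sites of $S$.

Set
$$\epsilon=\frac a\nu\le1,\qquad\epsilon_j=\frac\epsilon3\Big(\frac23\Big)^j,\qquad\lambda_j=\frac{r^2}{2\epsilon_j},\qquad\tau=\Phi(-r)\le\tfrac12e^{-r^2/2}<\tfrac18 .$$
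Fix an integer $K\ge r^2/\epsilon_{J-1}^2$, and let $T=J(K-1)$. Group the times $1,\dots,T$ into $J$ consecutive rounds of length $K-1$. Number the rounds backward, so that round $J-1$ comes first and round $0$ comes last.

*Step 1: Construction.* Fix for the moment a deterministic $\omega=(M_t,R_t)_t\in\mathcal W$. Take independent standard Gaussian vectors $Z_t,\zeta_j\in\mathbb R^N$, put $\xi_t=M_t+R_t^{1/2}Z_t$, and define
$$X_j=\frac1{\sqrt K}\Big(\zeta_j+\sum_{t\in\text{round }j}\xi_t\Big),\qquad V_{j,e}=\frac1K\Big(1+\sum_{t\in\text{round }j}(R_t)_{ee}\Big).$$
The $X_j$ are independent nondegenerate Gaussian vectors, and $X_{j,e}$ has variance $V_{j,e}$. Let
$$S=\{e:X_{j,e}>0\ \text{for all }j\},\qquad S^+=\{e:X_{j,e}+r\sqrt{V_{j,e}}>0\ \text{for all }j\}.$$
We call the conditions defining $S^+$ the *relaxed tests*. Write $P_e(\omega)=\Pr\{e\in S\}$ and $P_e^+(\omega)=\Pr\{e\in S^+\}$, and put
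$$\chi_e=\min\{1,(P_e/\tau-1)_+\}.$$

Form $E\subset S$ by retaining each $e\in S$ independently with probability $1-\chi_e$. Let $\hat E=E$ if $|E|\le a/(d+1)$, and let $\hat E=\emptyset$ otherwise. Let $\mathcal A$ be the power set of $[N]$, and let $\pi(\omega)$ be the law of $\hat E$. A nondegenerate Gaussian law depends continuously on its parameters in total variation. Hence $P_e$, $\chi_e$ and $\pi$ are continuous in $\omega$.

With $L=Ne^{r^2/2}$, define
$$y_e(\omega,\Lambda)=\min\Big\{1,\ L\chi_e(\omega)+L\,\Lambda\{B:e\in B\}\Big\}.$$
Since $N\ge\nu\ge4d$, we may apply Lemma 2 to $\pi$ and $H=f\circ y$. We obtain $(W,\Lambda)$ and $z$ with $f(y(W,\Lambda))=z$ almost surely.

From now on, run the construction at $\omega=W$, using auxiliary randomness independent of $W$. By Lemma 2(b), all the $\xi_t$ and $\zeta_j$ are independent standard Gaussian vectors. So $S$ has the law stated in the lemma.

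*Step 2: The set $S^+$ is only slightly larger than $S$.* We claim that
$$\mathbb E(1+s)^{|S^+|}\le e^{s(\nu+20a)}\qquad\text{for all }s\ge0. \tag{6}$$

Let $I_j$ be the set of sites that pass the relaxed tests in rounds $J-1,\dots,j$, so that $I_J=[N]$ and $I_0=S^+$. Fix round $j$, and renumber its times as $1,\dots,K-1$. Let $\mathcal F_t$ be generated by all triples $(M,R,Z)$ up to time $t$ of this round, together with the vectors $\zeta$ of earlier rounds. Then $I_{j+1}$ is $\mathcal F_0$-measurable. Define
$$U_{t,e}=\epsilon_j+\sum_{i\le t}\Big(\frac{\xi_{i,e}}{\sqrt K}+\frac{\lambda_j(R_i)_{ee}}K\Big),\qquad\Psi_t=\prod_{e\in I_{j+1}}\Big(1+s\,\Phi\Big(\frac{U_{t,e}}{\sqrt{1-t/K}}\Big)\Big).$$

We have $r\sqrt V\le\lambda_jV+\epsilon_j/2$ for all $V\ge0$, and $\lambda_j/K\le\epsilon_j/2$. So a site passes the relaxed test of round $j$ only if $U_{K-1,e}+\zeta_{j,e}/\sqrt K>0$. Averaging over $\zeta_j$ gives
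$$\mathbb E(1+s)^{|I_j|}\le\mathbb E\Psi_{K-1}.$$

At time $t$, the nonnegative terms $\lambda_j(R_t)_{ee}/K$ have sum at most $\lambda_jd/K$. The derivative of $x\mapsto\log(1+s\Phi(x/\sigma))$ is at most $s/(\sigma\sqrt{2\pi})$. Therefore, for every outcome, these terms increase $\Psi_t$ by a factor of at most
$$\exp\Big(\frac{s\lambda_jd}{K\sqrt{2\pi(1-t/K)}}\Big).$$
Because this bound holds pathwise, any dependence between $R_t$ and $\xi_t$ is harmless.

With these terms deleted, the conditional expectation of $\Psi_t$ given $\mathcal F_{t-1}$ is exactly $\Psi_{t-1}$. Indeed, $\xi_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$, and for each real $x$,
$$\mathbb E\,\Phi\Big(\frac{x+\xi_{t,e}/\sqrt K}{\sqrt{1-t/K}}\Big)=\Phi\Big(\frac x{\sqrt{1-(t-1)/K}}\Big).$$
Since $\sum_{t=1}^{K-1}\big(K\sqrt{1-t/K}\big)^{-1}\le2$ and $\Phi(\epsilon_j)\le e^{\epsilon_j}/2$, we conclude that
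$$\mathbb E(1+s)^{|I_j|}\le e^{s\lambda_jd}\ \mathbb E\big(1+se^{\epsilon_j}/2\big)^{|I_{j+1}|}.$$

Iterate this inequality from $j=0$ to $j=J-1$. Using $\sum_j\epsilon_j\le\epsilon$ and $d\sum_j2^{-j}\lambda_j\le6dr^2/\epsilon=6a$, we get
$$\log\mathbb E(1+s)^{|S^+|}\le se^\epsilon\Big(2^{-J}N+d\sum_j2^{-j}\lambda_j\Big)\le s(1+2\epsilon)(\nu+6a)\le s(\nu+20a).$$
This proves (6). Letting $s\downarrow0$ and using $\mathbb E|S|=\nu$ also gives
$$\mathbb E\sum_e(P_e^+-P_e)\le20a. \tag{7}$$

*Step 3: Two pointwise inequalities.* Condition on $W$, and standardize the independent variables $X_{0,e},\dots,X_{J-1,e}$. In these coordinates, the event $\{e\in S^+\}$ contains the $r$-neighborhood of the event $\{e\in S\}$. By (F2),
$$P_e^+\ge\psi(P_e),\qquad\text{where }\psi(P)=\Phi(\Phi^{-1}(P)+r).$$
The derivative $\psi'(P)=\exp(-r\Phi^{-1}(P)-r^2/2)$ is positive and decreasing. So $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(\tau)=1/2$ and $\psi(1)=1$.

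For $P\le2\tau$, this gives $\psi(P)\ge P/(4\tau)$. For $P\ge\tau$, it gives $1-\psi(P)\le\frac{1-P}{2(1-\tau)}\le\frac23(1-P)$. Using $\tau<1/8$ and $P_e^+\ge P_e$, we obtain
$$P_e(1-\chi_e)\le8\tau\,(P_e^+-P_e),\qquad\mathbf 1\{\chi_e>0\}\le3P_e^+-2P_e. \tag{8}$$

*Step 4: The support of $y$ is small.* Put $A^+=\sum_eP_e^+=\mathbb E[\,|S^+|\mid W]$ and $A=\sum_eP_e=\mathbb E[\,|S|\mid W]$. Apply Jensen's inequality, together with (6) at $s=e^\epsilon-1\le\epsilon+\epsilon^2$ and the binomial law of $|S|$. This yields
$$\mathbb Ee^{\epsilon A^+}\le e^{\epsilon(\nu+41a)},\qquad\mathbb Ee^{-\epsilon A}\le\mathbb Ee^{-\epsilon|S|}\le e^{-\epsilon(\nu-a/2)}. \tag{9}$$
Since $\epsilon a=r^2d$, Markov's inequality shows that $A^+\le\nu+42a$ and $A\ge\nu-a$, except with probability at most $2e^{-r^2/2}$. In that case, by (8), at most $3A^+-2A\le\nu+128a$ sites have $\chi_e>0$.

By Lemma 2(c), $\Lambda$ almost surely has at most $d+1$ atoms, all in the support of $\pi(W)$. Each atom is thus a set of size at most $a/(d+1)$. Together they add at most $a$ sites, so $|\operatorname{supp}y|\le\nu+129a$.

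*Step 5: The vector $y$ equals $1$ on $S$.* We couple $S$ with $\Lambda$ as follows. Given $(W,\Lambda)$, draw $\hat E$ from $\Lambda$. By Lemma 2(c), the pair $(W,\hat E)$ has the same law as in Step 1. Then draw $(S,E)$ from its conditional law given $(W,\hat E)$. This preserves the law of $(W,S,E,\hat E)$.

By (7) and (8), $\mathbb E|E|\le160\tau a$. Markov's inequality gives
$$\Pr\{\hat E\ne E\}\le160\tau(d+1)\le160\,d\,e^{-r^2/2}.$$
For each site $e$, we also have
$$\Pr\{e\in S\setminus E,\ \chi_e<1/L\}\le1/L,\qquad\Pr\big\{e\in\hat E,\ \Lambda\{B:e\in B\}<1/L\big\}\le1/L .$$
Outside these events, $y_e=1$ for all $e\in S$. Together with Step 4, the total failure probability is at most $(160d+4)e^{-r^2/2}\le164\,d\,e^{-r^2/2}$. $\square$

***Proof of Theorem 1.*** Choose a closed ball $B$ centered at $0$ with $n\mu(B^c)\le\delta/2$, and let $\mu'=\mu(\cdot\mid B)$. It suffices to show that $G$ is $\delta/2$-freezable under $\mu'$.

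Take $r^2=2\log(400d/\delta)$, so that $4\le r^2\le10\ell$, and take $\nu=n+\lceil q/2\rceil\le2n$. Then $a=r\sqrt{\nu d}\le\sqrt{20nd\ell}\le q/400$. Hence
$$a\le\nu,\qquad\nu-a\ge n,\qquad\nu+129a\le m .$$
For each $J\ge1$ let $N=2^J\nu>m$. Choose points $x_1,\dots,x_N\in B$, not necessarily distinct, whose empirical law $\mu_J$ converges weakly to $\mu'$ as $J\to\infty$.

For $y\in[0,1]^N$, let $t(y)$ be its $(m+1)$-th largest entry, and let $I$ index $m$ largest entries. Define
$$f(y)=G\Big(\big((y_e-t(y))\,x_e\big)_{e\in I}\Big).$$
Two choices of $I$ differ only in indices that contribute the zero vector. By anonymity, $f$ is well defined. It is continuous on each of the finitely many closed sets on which a given $I$ is admissible, so it is continuous. All arguments of $G$ here lie in $B$. If $|\operatorname{supp}y|\le m$, then $t(y)=0$, and the arguments include $x_e$ for every index $e$ with $y_e=1$.

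Apply Lemma 3 to obtain $z_J\in G(B^m)$. By (9), $|S|\ge n$ except with probability at most $e^{-r^2/2}$. So, except with probability at most $165\,d\,e^{-r^2/2}\le\delta/2$, the set $S$ has at least $n$ elements, and the points indexed by any $n$ of them can be completed by $q$ points of $B$ to an input with output $z_J$.

Draw $n$ distinct indices uniformly from $S$, or from $[N]$ if $|S|<n$. By symmetry, they form a uniformly random tuple of distinct elements of $[N]$. Their law is within $n^2/N$ in total variation of $n$ independent uniform indices. Let
$$\mathcal C=\{(g,G(g,b)):g\in B^n,\ b\in B^q\},$$
which is compact. We have shown that
$$\Pr_{g\sim\mu_J^{\otimes n}}\{(g,z_J)\in\mathcal C\}\ge1-\delta/2-n^2/N .$$
Pass to a subsequence with $z_J\to z$. Since $\mathcal C$ is closed, the portmanteau theorem gives $\Pr_{g\sim\mu'^{\otimes n}}\{(g,z)\in\mathcal C\}\ge1-\delta/2$. $\square$

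***Proof of Theorem 2.*** We first reduce both parts to one statement about a multinomial vector $(N_0,\dots,N_d)$ with $n$ trials and cell probabilities $(\frac34,\frac1{4d},\dots,\frac1{4d})$. We claim that, outside an event of probability at most $\delta/10$, every attack $b$ gives
$$m\,G(g,b)=(N_1,\dots,N_d)+\text{a sum of $q$ points of }\Delta. \tag{10}$$

For (i), let the $N_j$ count the benign vectors at the $d+1$ atoms, with $N_0$ counting zeros. The hypotheses give $q\le n/4$. If $N_0>5n/8$, then more than half of all reports are zero. The median is then zero, and (10) holds. By Hoeffding's inequality, this fails with probability at most $e^{-n/32}\le\delta/10$.

For (ii), partition $\mathbb R^p$ into Borel sets with the above probabilities. Choose compact subsets of them that together miss mass at most $\delta/(10n)$. Tietze's theorem, followed by the projection $\Pi$, gives a continuous map $\phi:\mathbb R^p\to\Delta$ that sends these compact sets to $0$ and to the $d$ basis vectors, respectively. The rule $G(x)=\frac1m\sum_i\phi(x_i)$ satisfies the claim.

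Now fix $z$, and put $c_j=m[z]_j$. If (10) holds and $G(g,b)=z$, then
$$N_j\le c_j\quad(1\le j\le d),\qquad\sum_{j=1}^dc_j\le q+\sum_{j=1}^dN_j. \tag{11}$$
It suffices to show that (11) has probability at most $1-1.2\,\delta$. We may assume that all $c_j\ge0$.

Suppose first that $\sum_jc_j>n/4+q+1$. Then (11) requires a $\mathrm{Bin}(n,1/4)$ variable to exceed $n/4+1$. A binomial median is within $1$ of the mean, so this has probability at most $1/2\le1-1.2\,\delta$.

Suppose now that $\sum_jc_j\le n/4+q+1$. Let $Q$ be the distribution function of $\mathrm{Bin}(n,\frac1{4d})$, and let $k=\lceil\frac n{4d}+\frac{q+1}d\rceil+1\le n$. Partial sums of a log-concave sequence are log-concave, so $\log Q$ is concave on the nonnegative integers. By (F3) and Jensen's inequality, (11) has probability at most
$$\prod_{j=1}^dQ(\lfloor c_j\rfloor)\le Q(k-1)^d .$$
By (F4), $1-Q(k-1)\ge\Phi(-x)$, where
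$$x=\frac{q/d+3}{\sqrt{3n/(16d)}}\le\frac4{100\sqrt3}\Big(\sqrt\ell+\frac3{\sqrt\ell}\Big)\le0.06\sqrt\ell .$$
Here we used $\ell\ge\log8$. For a standard normal $Z$, Jensen's inequality gives
$$\Phi(-x)=\tfrac12e^{-x^2/2}\,\mathbb Ee^{-x|Z|}\ge\tfrac12e^{-x-x^2/2}\ge\tfrac12e^{-\ell/10}\ge3e^{-\ell}=\frac{3\delta}{2d}.$$
Therefore $Q(k-1)^d\le e^{-3\delta/2}\le1-1.2\,\delta$ for $\delta\le1/4$. In both cases, the attackers reach $z$ with probability at most $1-1.1\,\delta$. $\square$

***Proof of Proposition 3.*** Let $d=1$ and $\rho=e^{-(q+1)^2/(2n)}$. Condition $\mu$ on a large closed ball $B$ centered at $0$. For $g\in B^n$, the set $\{G(g,b):b\in B^q\}$ is a compact interval $[\alpha(g),\beta(g)]$ with continuous endpoints.

Suppose $g$ and $g'$ differ in at most $q$ positions. Complete each of them with the other's differing entries, padded with zeros. The two completed inputs are permutations of one another, so the two intervals intersect. Hence, for every $t$, the sets $\{\beta<t\}$ and $\{\alpha>t\}$ are at Hamming distance at least $q+1$. By (F5), one of them has probability at most $\rho$.

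Let $z=\sup\{t:\Pr\{\beta<t\}\le\rho\}$. Taking limits from the left and from the right gives $\Pr\{\beta<z\}\le\rho$ and $\Pr\{\alpha>z\}\le\rho$. So $z$ is attainable except with probability $2\rho$. Since $2\rho<2e^{-q^2/(2n)}$, a large enough $B$ absorbs the error from conditioning.

For a coordinate-wise rule, attack each coordinate separately and take a union bound. The failure probability is at most $2d\,e^{-q^2/(2n)}\le\delta$. $\square$

***Proof of Corollary 4.*** For (i), apply Theorem 1 to the noise law. In iteration $k$, translate the resulting attack by $\nabla F(w_k)$, and take a union bound over $k$.

For (ii), put $n'=n+\lfloor q/2\rfloor$ and $q'=\lceil q/2\rceil$. Then $2000\sqrt{n'd\ell}\le q'\le n'$. Theorem 1 gives a value $z$ that $q'$ attackers can force, with probability at least $1-\delta$, against $n'$ independent samples from $\bar\mu$.

Write $\bar\mu=\kappa\mu_k+(1-\kappa)\tilde\mu_k$, where $\kappa=(1+\frac q{8n})^{-1}$ and $\tilde\mu_k$ is a probability measure. Mark each of $n'$ slots independently with probability $1-\kappa$. The expected number of marks is at most $q/4$. By the Chernoff bound, there are fewer than $q/2$ marks except with probability $e^{-q/12}$. This is at most $\delta$, because $q\ge q^2/n\ge12\ell$.

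When there are fewer than $q/2$ marks, place the benign gradients in the first $n$ unmarked slots. Let $\lfloor q/2\rfloor$ attackers fill the other unmarked slots from $\mu_k$ and the marked slots from $\tilde\mu_k$. Outside the exceptional event, the slots coincide with an i.i.d. sample from $\bar\mu$. The remaining $q'$ attackers then force $z$. Each iteration fails with conditional probability at most $2\delta$, and a union bound proves (ii).

For (iii), apply (ii) to the scalar rule that computes $[u_k]_j$. When the attack succeeds, $[u_k]_j=[u_{k-1}]_j=z$ for $1\le k<T$. A report $x$ then passes (1) only if $[x]_j=z$, which has probability zero for a benign report. $\square$
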